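# Logarithmic Convergence for Environment Design with Polynomial Levers, Given Small Tips and One Sighting of Each Action

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who pays an agent can teach it a policy in a number of rounds logarithmic in the required precision. For changes to the dynamics, Zhang and Parkes obtained such a bound only when the effects of a change are known and the teachable rewards form a convex set. We replace both conditions. We allow any compact convex set of designs that act polynomially on rewards, transitions and the discount factor, and the polynomials may be entirely unknown. The agent plans exactly, its whole policy is observed, and during elicitation it may be tipped at most $\eta$ per action. Our algorithm competes with every design that induces, with slack $\epsilon$, a policy whose actions have each been seen once, possibly in different environments. It returns a design that is at least as good and works with slack $\epsilon/2$ and no tips. With $N$ unknown coefficients it takes $6N\log_2(1/\epsilon)$ rounds, plus a term polynomial in the problem size and in $\log(1/\eta)$. The leading term is optimal up to a constant factor. Exponentially many rounds can be necessary if one target action has not been seen, or if tips attach only to states. These bounds count rounds of interaction rather than computation.

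## Introduction

Most attempts to change behavior do not work through money. A transit authority makes a connection more reliable, a tutor changes which exercise follows a wrong answer, and a website changes where its recommendations lead. Each alters the consequences of an agent's actions. Each must do so without knowing what the agent wants, and often without knowing what the agent believes the alteration will do.

Zhang and Parkes (2008) call this *environment design*, and propose to solve it by modifying the environment and watching the response. When the modification is a payment, they show that $O(|S|\log(1/\epsilon))$ rounds suffice to teach a policy with slack $\epsilon$ in a known Markov Decision Process (MDP) with state set $S$, for a fixed discount factor and reward bound. For other levers, their general bound grows like $(1/\epsilon)^{|S|}$. It becomes logarithmic if the rewards that can be taught form a convex set. They close by asking what these levers can achieve, and by proposing that their effects be learned along with the reward.

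The obstacle is that values depend nonlinearly on transition probabilities. The designs that induce a given policy may form several tiny, distant regions, and the teachable rewards need not form a convex set. As we show, finding a good design can then take exponentially many rounds.

Our main result is that, once arbitrarily small tips on actions are allowed, the only obstacle is getting the agent to try each desired action once. We consider a compact convex set of designs that act polynomially on the MDP, and an exact planner whose policy is observed. Suppose every action of a target policy has appeared in some past environment, although no two need have appeared together. Then polynomially many rounds suffice to find a design that induces the whole policy with slack $\epsilon/2$, and that costs no more than the globally cheapest design with slack $\epsilon$ (Theorem 1 and Corollary 1). The rewards, the dynamics, the discount factor and the effects of the levers may all be unknown. The number of rounds is logarithmic in both the inverse slack and the inverse size of the tips, and the final design uses no tips.

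The method has three steps. Between two environments in which the agent acts differently lies one in which it is nearly indifferent, and near that point a small tip measures what one action is worth against one policy. This quantity is a rational function of the design, so accurate local measurements determine it everywhere. Finally, one such function per action, collected in a suitable order, determines how the agent compares all policies built from those actions in every environment.

Theorem 2 shows that neither the sightings nor the tips on actions can be dropped, and that our dependence on $\epsilon$ is optimal up to a constant factor. Theorem 3 concerns imperfect planners. Inverse-polynomial planning error is harmless when the depth of the task and the degree of the levers are bounded, but in general even exponentially small error can force exponentially many rounds.

### Related work

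Zhang, Parkes, and Chen (2009) develop policy teaching by payments, and Zhang, Chen, and Parkes (2009) give conditions for logarithmic convergence in a general framework. Teaching through changes of dynamics is studied by Rabinovich et al. (2010) and Rakhsha et al. (2020), whose teachers know the agent's model. Ramponi et al. (2021) allow an unknown reward and choose among finitely many known configurations.

Amin and Singh (2016) identify a reward in logarithmically many experiments when any dynamics may be imposed. For restricted dynamics, their guarantee is relative to the best possible experiments. Amin, Jiang, and Singh (2017) treat a fixed known environment with arbitrary added rewards. Batra (2026) characterizes the transition kernels that have the same optimal actions under every reward. To our knowledge, no earlier work gives a polynomial bound on rounds for globally optimal design with restricted, continuous changes of dynamics whose effects are unknown.

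Several of our tools are borrowed. Searching for a point of indifference is standard in learning to commit (Letchford, Conitzer, and Munagala 2009). Lowd and Meek (2005) use it to find a cheap accepted input to a linear classifier from one example of each label. Closest in spirit are Richens and Everitt (2024), who recover generic causal models from the mixtures of interventions at which a decision changes. They assume a known utility and access to all local interventions, and their theorems exclude MDPs. Our measurement step is a halving argument (Littlestone 1988). Our test points are a robust hitting set, obtained from anticoncentration and a net as in Forbes and Shpilka (2018). The break-even tips below are, up to sign, the shaped rewards of Ng, Harada, and Russell (1999).

# The Model

There is a set $S$ of $n$ states and a set $J$ of $m$ state-action pairs, which we call *actions*. Action $j$ is available in state $s(j)$. A *policy* $\pi\subseteq J$ contains exactly one action for each state. A subscript $\pi$ selects the entries or rows belonging to $\pi$, indexed by their states. Unmarked norms are maximum norms.

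The interested party chooses a *design* $\theta$ from a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Fix a degree $D\ge1$ and a bound $\gamma<1$ on the discount factor, and let $H=1/(1-\gamma)$.

**Definition 1.** A *model* $w$ gives each action $j$ a reward $r_j(\theta)$ and a row vector $p_j(\theta)\in\mathbb R^S$ of discounted transition probabilities. All entries are polynomials in $\theta$ of degree at most $D$. For each $\theta\in\Theta$ we require that $|r_j(\theta)|\le1$, that $p_j(\theta)\ge0$, and that all rows $p_j(\theta)$ have the same sum, which is at most $\gamma$. This sum is the discount factor.

**Assumption 1.** The true model $w^*$ is fixed and belongs to a known set $W$. The coefficient vectors of the models in $W$ lie in an affine space of dimension $N\ge1$.

**Assumption 2.** In each round the interested party chooses $\theta\in\Theta$ and *tips* $t\in[0,\eta]^J$, where $0<\eta\le1$. The agent plans with rewards $r_j(\theta)+t_j$ and ignores later rounds.

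**Assumption 3.** The interested party observes the agent's whole policy. Its value is within $\xi$ of optimal at every state, and it is otherwise arbitrary. The agent is *exact* if $\xi=0$.

When only a state reward is unknown, as in Zhang and Parkes, $N\le n$. When nothing is known except that the levers act affinely, $N\le m(n+1)(d+1)$. The model is whatever the agent plans with, so it may include mistaken beliefs. Bounded permanent payments can be coordinates of $\theta$. Discrete changes, such as deleting an action outright, are not covered.

## The case with a known model

Fix a model and a design. If the actions of $\pi$ receive tips $x\in\mathbb R^S$, its value is

$$V^\pi(\theta,x)=(I-p_\pi)^{-1}(r_\pi+x).$$

The matrix $(I-p_\pi)^{-1}$ is entrywise at least $I$ and has row sums at most $H$. For $V\in\mathbb R^S$, define the break-even tip

$$B_j(V)=V(s(j))-r_j-p_jV.$$

**Definition 2.** The *price* of action $j$ against policy $\pi$ is

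$$F_{\pi,j}(\theta,x)=B_j\big(V^\pi(\theta,x)\big).$$

Design $\theta$ *induces $\pi$ with slack $\epsilon$* if $F_{\pi,j}(\theta,0)\ge\epsilon$ for all $j\notin\pi$.

We write $F^w$ to name the model, and in the analysis of our algorithm $F$ alone refers to $w^*$. A price is affine and $2H$-Lipschitz in $x$ on all of $\mathbb R^S$. Since $V=V^\pi(\theta,B_\pi(V))$, and since all rows have the same sum,

$$B_j(V)=F_{\pi,j}(\theta,B_\pi(V))\quad\text{for all }V,\pi,j,\tag{1}$$

$$F_{\pi,j}(\theta,x+c\mathbf 1)=F_{\pi,j}(\theta,x)+c.\tag{2}$$

Let $V^*(\theta)$ be the optimal value without tips. Put $g_j(\theta)=B_j(V^*(\theta))\ge0$ and $\mathrm{loss}(\theta,\pi)=\|V^*(\theta)-V^\pi(\theta,0)\|$. Because $V^*-V^\pi$ is nonnegative,

$$|F_{\pi,j}(\theta,0)-g_j(\theta)|\le\mathrm{loss}(\theta,\pi).\tag{3}$$

In particular, $g_j(\theta)\le\mathrm{loss}(\theta,\pi)$ when $j\in\pi$.

**Lemma 1.** *Consider a round $(\theta,t)$ with response $\pi'$. For a policy $\pi$, let $\mu_j=F_{\pi,j}(\theta,t_\pi)-t_j$.*

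*(a) If $\pi'=\pi$, then $\mu_j\ge-\xi$ for all $j$.*

*(b) If $\pi'\ne\pi$, then $\mu_j\le\xi$ for some $j\in\pi'\setminus\pi$.*

*(c) In either case, $\mathrm{loss}(\theta,\pi')\le H\|t\|+\xi$.*

*Proof.* We have $\mu_j=0$ for $j\in\pi$, and for every policy $\phi$,

$$V^\pi(\theta,t_\pi)-V^\phi(\theta,t_\phi)=(I-p_\phi)^{-1}\mu_\phi.$$

If $\mu_j<-\xi$, swapping $j$ into $\pi$ gains more than $\xi$ at $s(j)$. This proves (a). If $\mu_j>\xi$ throughout $\pi'\setminus\pi$, then $\pi'$ loses more than $\xi$ wherever it differs from $\pi$. This proves (b). For (c), tips raise every value by an amount between $0$ and $H\|t\|$. ∎

The distance between two MDPs is $\max_j\max\{|r_j-r'_j|,\|p_j-p'_j\|_1\}$. The distance between two models is the maximum of this over $\Theta$.

**Lemma 2.** *Let $x\in[0,1]^S$. Between two MDPs at distance $\sigma$, each price at $x$ and each $g_j$ differs by at most $9H^2\sigma$. In a fixed model, moving the design along a fraction $\lambda$ of any segment in $\Theta$ changes these quantities by at most $18H^2D^2\lambda$.*

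*Proof.* The two values $V,V'$ of a policy $\pi$ have norm at most $2H$, and

$$V-V'=(I-p_\pi)^{-1}\big[r_\pi-r'_\pi+(p_\pi-p'_\pi)V'\big].$$

Hence $\|V-V'\|\le3H^2\sigma$. Maximizing over policies gives the same bound for optimal values. In both cases $|B_j(V)-B'_j(V')|\le2\|V-V'\|+3H\sigma\le9H^2\sigma$.

By Markov's inequality, a polynomial of degree $D$ bounded by $1$ in absolute value on $[0,1]$ has derivative bounded by $2D^2$ there. Apply this along the segment to $r_j$, and to $p_jv$ for each $\|v\|\le1$. The two MDPs are then at distance at most $2D^2\lambda$. ∎

The interested party has a known objective $U(\theta,\pi)\in[-\infty,\infty)$, upper semicontinuous in $\theta$. A pair is *acceptable* if $U>-\infty$. To teach a target $\pi_T$ cheaply, let $U$ be minus the cost of $\theta$ when $\pi=\pi_T$, and $-\infty$ otherwise.

For $K\subseteq J$, let $\mathrm{DESIGN}(w,K,\epsilon')$ be the following program over acceptable pairs:

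$$\max\ U(\theta,\pi)\quad\text{subject to}\quad\theta\in\Theta,\quad\pi\subseteq K,\quad F^w_{\pi,j}(\theta,0)\ge\epsilon'\ \ \forall j\in K\setminus\pi.$$

By compactness, it has a solution whenever it is feasible. With a known model, the task is to solve $\mathrm{DESIGN}(w^*,J,\epsilon)$.

## The case with an unknown model

**Definition 3.** A *sighting* is a pair $(\theta,\pi)$ with $\mathrm{loss}(\theta,\pi)\le\eta/32$ in the true model. A *log* is a nonempty list of sightings. An action is *seen* if it belongs to some policy in the log.

Any past observation of an exact agent at a design in $\Theta$, without tips, is a sighting.

**Definition 4. Environment design with an unknown model.** We are given a log and $0<\epsilon\le\eta/(32H)$. A *competitor* is an acceptable pair $(\theta,\pi)$ such that every action of $\pi$ is seen and $\theta$ induces $\pi$ with slack $\epsilon$. Find an acceptable pair with slack $\epsilon/2$ whose objective is at least that of every competitor. The answer FAILURE is allowed only if there is no competitor.

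Decreasing $\epsilon$ only adds competitors. We use the constants

$$q=(2n+1)D,\qquad\kappa=(2H)^{2n},\qquad\Lambda=(2H)^m,\qquad\rho=2^{-m},\tag{4}$$

$$\lambda=\frac{\eta}{288H^2D^2},\qquad\beta=\frac{\epsilon}{120H^2\Lambda},\qquad\tau=\frac{\beta}{13\kappa}\left(\frac{\lambda\rho}{16(d+n)}\right)^{q}.\tag{5}$$

Here $\tau$ is the accuracy of local measurements and $\beta$ is the accuracy that survives extrapolation. Note that $\tau<\epsilon/8$ and $\tau\le\eta/32$.

Let $Z=\Theta\times[0,1]^S$. Let $G$ be a maximal subset of $W$ whose pairwise distances exceed $\sigma=\tau/(9H^2)$. Distance is given by a norm on coefficient vectors, and $W$ has diameter at most $2$. Comparing volumes gives

$$|G|\le(1+4/\sigma)^N\le(45H^2/\tau)^N.\tag{6}$$

By Lemma 2, every model in $W$ has a *representative* in $G$ whose prices are within $\tau$ of its own throughout $Z$. Let $w^\circ$ represent $w^*$.

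Algorithm 1 keeps a set $C\subseteq G$ of candidate models and a set $K$ of actions that it has calibrated. Its subroutines are given in Lemmas 3–5.

**Algorithm 1** Elicitation from sightings

**Require:** a log, an objective $U$, and parameters $\epsilon,\eta$

```
 1: Take (θ⁰, π⁰) from the log; set K = π⁰ and C = G
 2: loop
 3:    while some policy in the log is not contained in K do
 4:       Find an anchor (θ, π, j) with π ⊆ K and j ∉ K      {Lemma 3}
 5:       Choose a test set for this anchor                  {Lemma 5}
 6:       Measure the price at each test point, pruning C    {Lemma 4}
 7:       Add j to K
 8:    Take any ŵ in C and solve DESIGN(ŵ, K, 7ε/8)
 9:    if it is infeasible then return FAILURE
10:    Let (θ, π) be its solution
11:    Present θ with tip 5ε/8 on each action outside π; observe π′
12:    if π′ = π then return (θ, π)
13:    else add (θ, π′) to the log
```

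**Theorem 1.** *Suppose Assumptions 1–3 hold with $\xi\le\tau$, as they do for an exact agent. Algorithm 1 solves the problem in Definition 4 in at most*

$$6N\log_2\frac1\epsilon+O\!\left(NmnD\,\log\frac{(d+n)DH}{\eta}\right)\tag{7}$$

*rounds. The implied constant is absolute.*

We assume $\xi\le\tau$ in the four lemmas that follow.

### Finding a point of indifference

An *anchor* is a triple $(\theta,\pi,j)$ with $j\notin\pi$ such that

$$F_{\pi,j}(\theta,0)\le\eta/8\qquad\text{and}\qquad F_{\pi,j'}(\theta,0)\ge-\eta/8\ \text{ for all }j'\in J.$$

**Lemma 3.** *Given sightings $(\theta^-,\pi^-)$ and $(\theta^+,\pi^+)$ with $\pi^-\subseteq K$ and $\pi^+\not\subseteq K$, we can find an anchor $(\theta,\pi,j)$ with $\pi\subseteq K$ and $j\notin K$ in $\lceil\log_2(1/\lambda)\rceil$ rounds.*

*Proof.* Present the midpoint of $\theta^-$ and $\theta^+$ without tips. By Lemma 1(c), the result is a sighting. Let it replace the first sighting if its policy lies in $K$, and the second otherwise. After the stated number of repetitions, the two designs are separated by at most a fraction $\lambda$ of the original segment.

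Choose $j\in\pi^+\setminus K$. By (3) and Lemma 2,

$$F_{\pi^-,j}(\theta^-,0)\le g_j(\theta^-)+\frac\eta{32}\le g_j(\theta^+)+\frac\eta{16}+\frac\eta{32}\le\frac\eta8.$$

Also by (3), $F_{\pi^-,j'}(\theta^-,0)\ge-\eta/32$ for every $j'$. So $(\theta^-,\pi^-,j)$ is an anchor. ∎

In line 4, $(\theta^0,\pi^0)$ always serves as the first sighting. Any number of actions may be tied at an anchor.

### Measuring a price

For an anchor $(\theta,\pi,j)$, let $z_0=(\theta,\frac\eta2\mathbf 1)$. The anchor's *neighborhood* is

$$Z_0=z_0+\lambda(Z-z_0)\subseteq Z.$$

The common tip $\eta/2$ breaks all ties in favor of $\pi$, which lets us examine $j$ alone.

**Lemma 4.** *Let $z\in Z_0$ and $w^\circ\in C$. We can shrink $C$ to a set $C'$ that contains $w^\circ$ and satisfies $|F^w_{\pi,j}(z)-F_{\pi,j}(z)|\le9\tau$ for all $w\in C'$. This takes at most $2+2\log_2(|C|/|C'|)$ rounds.*

*Proof.* Write $z=(\theta',x)$. Then $\|x-\frac\eta2\mathbf 1\|\le\lambda$, so $x\in[0,\eta]^S$. Between $z_0$ and $z$, each price changes by at most $18H^2D^2\lambda+2H\lambda\le\eta/8$. By (2), every price against $\pi$ at $z$ is therefore at least $\eta/4$, and $f:=F_{\pi,j}(z)$ is at most $3\eta/4$.

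To *offer* $y\in[0,\eta]$, present $\theta'$ with tips $x$ on $\pi$, tip $y$ on $j$, and no other tips. If the agent stays with $\pi$, Lemma 1(a) gives $f\ge y-\tau$. If it leaves $\pi$, the action supplied by Lemma 1(b) must be $j$, since the other actions outside $\pi$ have $\mu\ge\eta/4>\xi$. In that case $f\le y+\tau$.

Each candidate $w$ predicts the price $F^w_{\pi,j}(z)$, and the prediction of $w^\circ$ is within $\tau$ of $f$. First delete all candidates that predict outside $[\eta/4-\tau,\,3\eta/4+\tau]$. Then let $y$ be a median of the remaining predictions and offer both $y+3\tau$ and $y-3\tau$. These lie in $[0,\eta]$.

- If the agent stays at the higher offer, then $f\ge y+2\tau$. Delete the candidates predicting at most $y$, and repeat.
- Otherwise, if it leaves at the lower offer, then $f\le y-2\tau$. Delete those predicting at least $y$, and repeat.
- Otherwise $|f-y|\le4\tau$. Delete those predicting more than $5\tau$ away from $y$, and stop.

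No step deletes $w^\circ$, and every pair of rounds except the last removes at least half of the candidates. ∎

### From one neighborhood to every design

A finite subset of $Z_0$ is a *test set* for the anchor $(\theta,\pi,j)$ if it has the following property. Whenever $w,w'\in W$ satisfy $|F^w_{\pi,j}-F^{w'}_{\pi,j}|\le9\tau$ on that subset, they satisfy $|F^w_{\pi,j}-F^{w'}_{\pi,j}|\le\beta$ on all of $Z$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). Let $X\subset\mathbb R^\ell$ be a convex body, and let a measurable set $E\subseteq X$ occupy at least a fraction $a>0$ of its volume. Then every real polynomial $f$ of degree at most $q$ satisfies

$$\sup_X|f|\le(4\ell/a)^q\sup_E|f|.\tag{8}$$

**Lemma 5.** *A sample of $k$ independent uniform points of $Z_0$ is a test set with probability at least $1-|G|^2\rho^k$. In particular, some test set has at most $1+2\log_2|G|/\log_2(1/\rho)$ points.*

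*Proof.* For $w,w'\in G$, let $\psi=F^w_{\pi,j}-F^{w'}_{\pi,j}$ and

$$f=\det(I-p^w_\pi)\,\det(I-p^{w'}_\pi)\,\psi.$$

Each determinant has degree at most $nD$. By Cramer's rule, a price multiplied by its own determinant is a polynomial in $(\theta,x)$ of degree at most $(n+1)D$. So $f$ is a polynomial of degree at most $q$. The eigenvalues of $I-p_\pi$ have modulus between $1/H$ and $2$, and therefore

$$H^{-2n}|\psi|\le|f|\le2^{2n}|\psi|\quad\text{on }Z.$$

Applying (8) with $\ell=1$ to each segment from $z_0$ gives $\sup_Z|f|\le(4/\lambda)^q\sup_{Z_0}|f|$.

Let $E=\{z\in Z_0:|\psi(z)|\le11\tau\}$. Call the pair $w,w'$ *close* if $E$ occupies at least a fraction $\rho$ of $Z_0$. For a close pair, a second application of (8) gives

$$\sup_Z|\psi|\le11\tau\kappa\left(\frac{16(d+n)}{\lambda\rho}\right)^q=\frac{11}{13}\beta.$$

For any other pair, the whole sample falls in $E$ with probability at most $\rho^k$. Except with probability $|G|^2\rho^k$, this happens for no such pair.

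Take such a sample, and two models in $W$ that agree within $9\tau$ on it. Their representatives agree within $11\tau$ on the sample, so they are close. The two models then agree within $\frac{11}{13}\beta+2\tau\le\beta$ on $Z$. ∎

Being a test set depends only on the anchor and the known class $W$. Line 5 can therefore choose one of the stated size without using any rounds.

### From the anchors to every policy

We now know the price of each new action against only one policy. The policy we want to induce may be none of these, and we have not identified the transition probabilities. The next lemma shows that the measured prices are nevertheless enough.

**Lemma 6.** *Let $K_0=\pi^0$. For $i=1,\dots,M$, let $\pi_i\subseteq K_{i-1}$ be a policy, let $j_i\notin K_{i-1}$, and put $K_i=K_{i-1}\cup\{j_i\}$. Suppose two models have prices $F$ and $F'$ with $|F_{\pi_i,j_i}-F'_{\pi_i,j_i}|\le\beta$ on $Z$ for every $i$. Then for all $\theta\in\Theta$, all policies $\pi\subseteq K_M$ and all $j\in K_M$,*

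$$|F_{\pi,j}(\theta,0)-F'_{\pi,j}(\theta,0)|\le\epsilon/8.$$

*Proof.* Fix $\theta$ and omit it from the notation. In the first model, let $V=V^\pi(0)$ and $b=B(V)\in\mathbb R^J$. Then

$$b_\pi=0,\qquad b_j=F_{\pi,j}(0),\qquad\|b\|\le H+1+\gamma H=2H.$$

In the second model, let $V'$ be the value of $\pi^0$ with tips $b_{\pi^0}$, and let $b'=B'(V')$. These tips occur only in the proof, so their size and sign do not matter. By construction, $b$ and $b'$ agree on $K_0$. Identity (1), applied in each model, gives

$$b_{j_i}=F_{\pi_i,j_i}(b_{\pi_i}),\qquad b'_{j_i}=F'_{\pi_i,j_i}(b'_{\pi_i}).$$

The difference $F_{\pi_i,j_i}-F'_{\pi_i,j_i}$ is an affine function $c+\langle v,x\rangle$ bounded by $\beta$ on the unit cube. Thus $|c|\le\beta$ and $\|v\|_1\le2\beta$, and its absolute value at $b_{\pi_i}$ is at most $5H\beta$. It follows that

$$|b_{j_i}-b'_{j_i}|\le5H\beta+\big|F'_{\pi_i,j_i}(b_{\pi_i})-F'_{\pi_i,j_i}(b'_{\pi_i})\big|.\tag{9}$$

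Let $e_i$ be the largest entry of $|b-b'|$ on $K_i$. Since $\pi_i\subseteq K_{i-1}$, inequality (9) gives $e_i\le5H\beta+2He_{i-1}$. With $e_0=0$ and $M\le m$, we obtain

$$e_M\le5H\beta\Lambda.\tag{10}$$

Finally, (1) gives $b'_j=F'_{\pi,j}(b'_\pi)$, and $\|b'_\pi\|\le e_M$. Therefore

$$|F_{\pi,j}(0)-F'_{\pi,j}(0)|\le(1+2H)e_M\le15H^2\Lambda\beta=\epsilon/8.\qquad∎$$

### Convergence

*Proof of Theorem 1.* By Lemma 4, $C$ always contains $w^\circ$. At line 8, the prices of $\hat w$ are within $9\tau$ of the true prices at every test point used so far. They are thus within $\beta$ on $Z$ for every anchor. By Lemma 6,

$$|F^{\hat w}_{\pi,j}(\theta,0)-F_{\pi,j}(\theta,0)|\le\epsilon/8\quad\text{for all }\theta\in\Theta,\ \pi\subseteq K,\ j\in K.\tag{11}$$

At this point $K$ contains every seen action. By (11), every competitor is feasible for the program in line 8. So FAILURE is returned only when allowed, and any proposed pair $(\theta,\pi)$ is at least as good as every competitor.

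If the response in line 11 is $\pi$, Lemma 1(a) gives $F_{\pi,j}(\theta,0)\ge5\epsilon/8-\xi\ge\epsilon/2$ for all $j\notin\pi$, including actions outside $K$. The answer is then correct.

Otherwise, Lemma 1(b) gives an action $j\in\pi'\setminus\pi$ with $F_{\pi,j}(\theta,0)\le5\epsilon/8+\xi<3\epsilon/4$. By (11), all actions in $K\setminus\pi$ have price at least $3\epsilon/4$, so $j\notin K$. By Lemma 1(c), $\mathrm{loss}(\theta,\pi')\le H\epsilon\le\eta/32$. Line 13 therefore adds a valid sighting, and $K$ grows before the next proposal.

Hence there are at most $m-n$ anchors and at most $m$ proposals. Since $\rho=2^{-m}$, the test sets contain at most $m+2\log_2|G|$ points in total. The logarithmic terms in Lemma 4 telescope to at most $2\log_2|G|$. The total number of rounds is at most

$$6\log_2|G|+m\lceil\log_2(1/\lambda)\rceil+3m.$$

By (4)–(6),

$$\frac{\log_2|G|}{N}\le\log_2\frac1\epsilon+O(m\log(2H))+q\left(m+\log_2\frac{16(d+n)}{\lambda}\right),$$

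which gives (7). ∎

**Corollary 1.** *Suppose the agent is exact and some design induces $\pi_T$ with slack $\epsilon\le\eta/(32H)$. Fix any lower semicontinuous cost on $\Theta$.*

*(a) If every action of $\pi_T$ is seen, then within the bound (7) we can find a design that induces $\pi_T$ with slack $\epsilon/2$ and costs no more than any design that induces it with slack $\epsilon$.*

*(b) With no log at all, the same is possible with $(1728\,dH^3D^2/\eta)^d$ additional rounds, a number independent of $\epsilon$.*

*Proof.* Part (a) is a special case of Theorem 1.

For (b), John's theorem gives affine coordinates in which $\Theta$ contains the unit Euclidean ball and lies in the concentric ball of radius $d$. Let $\nu=\eta/(576H^3D^2)$, and take a Euclidean $\nu$-net of $\Theta$ with at most $(3d/\nu)^d$ points. Present each point with a tip of $\eta/(32H)$ on every action of $\pi_T$.

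Let $\theta^*$ induce $\pi_T$ with slack $\epsilon$. The set $\theta^*+\nu(\Theta-\theta^*)$ contains a ball of radius $\nu$, and hence a point $\theta$ of the net. By Lemma 2, $F_{\pi_T,j}(\theta,0)\ge\epsilon-\eta/(32H)$ for $j\notin\pi_T$. By (2) and Lemma 1(b), the response there is $\pi_T$. It is a sighting by Lemma 1(c), so (a) applies. ∎

A single design known to work, however expensive, is thus enough to compete with the cheapest one, even if the two lie in different connected components of the set of working designs. Conversely, a design that induces $\pi_T$ is itself a sighting of all its actions. So, under the hypotheses of Corollary 1, the round complexities of teaching $\pi_T$ and of merely finding a sighting of each of its actions differ by at most (7), for every class $W$.

Algorithm 1 enumerates $G$, which is exponentially large. When only the reward is unknown, this can be avoided.

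**Corollary 2.** *Suppose the agent is exact, the $p_j(\theta)$ are known, and $r_j(\theta)=R(s(j))+\Delta_j(\theta)$ with $\Delta$ known and $R$ in a known box. The problem in Definition 4 can be solved with probability $1-\delta$ in a number of rounds polynomial in $m$, $D$ and $\log(dH/(\epsilon\delta))$. The computation consists of polynomially many uniform samples from $Z$ and price evaluations, at most $m$ linear programs of polynomial size, and at most $m$ instances of DESIGN with a known model.*

*Proof.* For each anchor, draw $k=\lceil\log_2(m/\delta)+2N\log_2(45H^2/\tau)\rceil$ random test points. By Lemma 5 and (6), all these samples are test sets with probability at least $1-\delta$. Measure each price within $\tau$ by ordinary bisection on the offer.

Prices are known affine functions of $R$. In line 8, use a linear program to find any $R$ in the box that matches all measurements within $\tau$. The true reward is feasible, and any solution is within $2\tau$ of the true prices at the test points. So (11) holds, and correctness follows as before. Stop after $m$ proposals in any case. ∎

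## Lower bounds

The following bounds hold even when the effects of all changes are known and only a state reward is hidden.

**Theorem 2.** *Let $N\ge2$ and $0<\epsilon\le\eta\le1/(6N)$. For each part below there is a class with $2N+5$ states, at most two actions per state, discount factor $1/2$, known affine dynamics, $N$ unknown reward parameters and an exact agent. In every model of the class, some design induces a fixed target $\pi_T$ with slack $\epsilon$. Suppose a randomized algorithm uses at most $T$ rounds and, in every model, outputs with probability at least $1/2$ a design inducing $\pi_T$ with positive slack.*

*(a) If one action of $\pi_T$ is missing from the log, then $T+1\ge\frac12(6N\eta)^{-(N-1)/2}$.*

*(b) If every action of $\pi_T$ is seen, but all actions of a state must receive the same tip, then the same bound holds.*

*(c) If every action of $\pi_T$ is seen and tips are unrestricted, then $T+1\ge\frac{N-1}2\log_2\frac1{2N\epsilon}$.*

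*Proof.* The hidden parameter is a Euclidean unit vector $v\in\mathbb R^N$. Let $c=1-N\epsilon$. The following states are absorbing, with one action each:

- states $x_i^\pm$ with rewards $\pm v_i$, for $i\le N$;
- a state $o$ with reward $c/N$;
- states $y^\pm$ with rewards $\pm1$.

There are also two decision states $s$ and $s'$, with reward zero. At discount $1/2$, an action leading to absorbing states is worth the expected reward of its successor.

A design is a pair $(\alpha,u)$ with $|\alpha|\le1$ and $\|u\|_2\le1$. The *lottery* leads to $x_i^\pm$ with probability $(1\pm u_i)/(2N)$. At $s$, the target action plays the lottery with probability $(1+\alpha)/2$ and otherwise goes to $o$. The other action has these two probabilities exchanged. At $s'$, the target action leads to $y^\pm$ with probability $(1\pm\alpha)/2$, and the other leads to each with probability $1/2$.

Without tips, the advantages of the two target actions are

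$$\alpha\,\frac{\langle u,v\rangle-c}{N}\qquad\text{and}\qquad\alpha.$$

The design $(1,v)$ has slack $\epsilon$, and any design with positive slack has $\langle u,v\rangle>c$. The responses at $(-1,0)$ and $(1,0)$ do not depend on $v$, and together contain every target action. They form the log in (b) and (c). In (a), we freeze $\alpha=1$ and keep only the second sighting. Ties are broken by a fixed rule.

Draw $v$ uniformly from the sphere, and fix the algorithm's random choices. The standard bound on spherical caps says that for $\|u\|_2\le1$ and $0<a\le1$,

$$\Pr[\langle u,v\rangle\ge a]\le(1-a^2)^{(N-1)/2}.\tag{12}$$

Call a design *lucky* if $\langle u,v\rangle\ge1-3N\eta$. At any other design, $(\langle u,v\rangle-c)/N<-2\eta$. In (a), tips change the advantage at $s$ by at most $2\eta$, so the agent rejects the target action. In (b), the advantage becomes $\alpha[(\langle u,v\rangle-c)/N+e]$ with $|e|\le\eta$, so the response at $s$ depends only on $\alpha$. The response at $s'$ never depends on $v$.

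Running the algorithm on these default responses produces $T+1$ designs, counting its output, that are independent of $v$. If none is lucky, the real run is identical and fails. By (12), the probability of success is at most $(T+1)(6N\eta)^{(N-1)/2}$. This proves (a) and (b).

In (c), each round reveals at most one bit about $v$, so there are at most $2^T$ possible outputs. By (12), each is correct for at most a fraction $(2N\epsilon)^{(N-1)/2}$ of the sphere. ∎

With $\eta=1/(12N)$, parts (a) and (b) are exponential in the number of states. With $\eta=\epsilon$, they show that an interested party who makes no payments can need $(1/(n\epsilon))^{\Omega(n)}$ rounds. The general convergence bound of Zhang and Parkes therefore has the right form for their setting. On the very instances of (b), moving the tips from states to actions makes the number of rounds polynomial in $N$ and $\log(1/\epsilon)$.

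## Generalizing to imperfect planners

The planning error $\tau$ tolerated by Theorem 1 is exponentially small. For short tasks it can be much larger, but in general it must be exponentially small.

**Definition 5.** A class has *depth* $h\ge1$ if its discount factor is the constant $\gamma$ and its states have fixed levels $0,\dots,h$ as follows. States at level $0$ are absorbing and have one action. All other actions lead only to lower levels.

The classes in Theorem 2 have depth one.

**Theorem 3.** *(a) For a class of depth $h$, there is a threshold*

$$\tau\ge\epsilon\left(\frac{\eta}{2mdDH}\right)^{O(hD)}$$

*such that the problem in Definition 4 can be solved in $O(mN\log(1/\tau))$ rounds whenever $\xi\le\tau$.*

*(b) For each $N\ge2$ there is a class with $O(N)$ states, $D=2$, $H=2N+2$ and known dynamics, in which the target policy is in the log and can be induced with slack $1/4$. If $\eta<1/(16N)$ and $\xi=2^{2-N}$, then finding a design with positive slack with probability $1/2$ requires at least $\frac12(4/3)^{(N-1)/2}-1$ rounds in the worst case.*

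*Proof.* (a) Replace (4) by $q=(h+1)D$, $\kappa=1$, $\Lambda=(2Hm)^h$ and $\rho=1/2$, and keep (5). Only two steps of the correctness proof depend on (4).

In Lemma 5, induction on the level shows that the value of a state at level $\ell$ is a polynomial of degree at most $(\ell+1)D$. Prices are thus polynomials of degree at most $q$, and we take $f=\psi$.

In Lemma 6, we must recover (10). For $j$ available at $s$, and with $\pi(s)$ the action of $\pi$ there,

$$F_{\pi,j}(x)=x_s+r_{\pi(s)}-r_j+(p_{\pi(s)}-p_j)V^\pi(x).$$

The last term depends only on tips at lower levels and is $2H$-Lipschitz in them. Let $E_\ell$ be the largest entry of $|b-b'|$ among actions of $K_M$ at levels at most $\ell$, so that $E_0=0$. By (9), the error of a new action at level $\ell$ exceeds that of an earlier action of the same state by at most $5H\beta+2HE_{\ell-1}$. Hence $E_\ell\le m(5H\beta+2HE_{\ell-1})$, which gives $E_h\le5H\beta(2Hm)^h$, as required.

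Each test set now has at most $1+2\log_2|G|$ points. Counting rounds as before gives the stated bound.

(b) Keep the states $x_i^\pm$ and $o$ and the lottery from Theorem 2, now with $c=3/4$ and $\alpha\in[0,1]$. Let $\gamma=1-1/(2N+2)$, so that $\gamma^{N+1}\ge1/2$. There is one decision state. Each of its two actions enters a corridor of $N$ states with zero reward and one action each.

In the target corridor, every state passes the agent onward with probability $\alpha$, and otherwise drops it into an absorbing state of reward zero. This corridor ends in the lottery. In the other corridor only the first state has this risk, and the corridor ends at $o$. The advantage of the target action is

$$\gamma^{N+1}H\,\alpha\,\frac{\alpha^{N-1}\langle u,v\rangle-3/4}{N}.$$

It is zero at $\alpha=0$, which supplies the sighting, and it is at least $1/4$ at $(1,v)$.

Let the agent respond as if $v=0$ whenever $\langle u,v\rangle\le1/2$, and optimally otherwise. We check that the first kind of response has error at most $\xi$. If $\alpha\ge1/2$, the advantage is at most $-H/(16N)$ under both $v$ and $0$. Tips change it by at most $H\eta$, so the response is optimal. If $\alpha<1/2$, replacing $v$ by $0$ changes the advantage by at most $H2^{-N}/N\le\xi$.

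A correct output needs $\langle u,v\rangle>3/4$. The argument of Theorem 2(a), using (12) with $a=1/2$, completes the proof. ∎

Several questions remain. We do not know whether inverse-polynomial planning error can be tolerated for a fixed discount factor when the MDP has cycles. We also do not know whether the enumeration of models can be avoided when the dynamics are unknown. Discrete changes to the environment and agents who reason across rounds are outside our results.

## Conclusions

For an exact planner and a convex set of designs that act polynomially, environment design converges logarithmically in the slack once small tips on actions are allowed, even when nothing about the agent's rewards or beliefs is known. Given one sighting of each target action, the entire process takes polynomially many rounds. Without the sightings, or with tips only on states, it can take exponentially many.
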